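# Lower bounds for finding frequent items with a given frequency distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The space used by COUNT SKETCH to find the $k$ most frequent items depends on the distribution of the frequencies. We prove lower bounds that depend on the distribution in a similar way. They hold for insertion-only streams over a sufficiently large universe, for any number $P$ of passes and failure probability $\delta\le 1/100$, even if the algorithm knows the distribution up to constant factors in frequency and rank.

For every distribution, an item outside the top $k$ with $x$ times the frequency of the $\lceil k/2\rceil$th item costs $\Omega(\min\{x,x^2\log(k/\delta)\}/P)$ bits, and these costs add. If the second moment is widely spread over the dyadic frequency scales, the cost is further multiplied by the min-entropy of that spread. For the Zipfian distribution with parameter $1/2$ on $m$ items, this gives $\Omega(k\log m\,\log(k/\delta)\,\log\log m/P)$ bits, provided that $k$ is at most a small power of $m$, $\delta\ge1/m$, and the universe has at least $2m^3$ objects.

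*Keywords:* Frequent items; Streaming lower bounds; Zipfian distribution

## 1. Introduction

Charikar, Chen and Farach-Colton [8] showed how to find the most frequent items of a stream in space governed by the second moment of the remaining frequencies. For Zipfian distributions their bound has three regimes, with an extra logarithm at the parameter $1/2$. We ask how much of this space is forced by the distribution itself. Worst-case lower bounds do not answer this question, since they choose their own frequencies.

We first fix some definitions. Let $S$ be a stream over a universe of $U$ objects, with frequencies $n_1\ge n_2\ge\cdots$. We study the following problem from [8].

CANDIDATETOP$(S,k,l)$: output at most $l$ objects, among them the $k$ most frequent objects of $S$.

A *profile* is a sequence of positive integers $p_1\ge\cdots\ge p_m$, extended by zeros. A stream *fits* the profile if
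$$p_q\le n_q\le 32\,p_{\lceil q/2\rceil}\qquad\text{for all }q.$$
Some tolerance is necessary: if the top frequency were known to be the only odd one, the exclusive-or of the stream would identify the top item.

An *algorithm for the profile* makes $P$ passes and solves CANDIDATETOP$(S,k,l)$ with probability at least $1-\delta$ on every stream that fits. Throughout, $k\le l\le m$ and $\delta\le1/100$. The algorithm may depend on the profile and has free access to a random string. Its output is computed from its final memory and that string.

Put $R=\lceil k/2\rceil$, $h=p_R$ and $L=\ln(k/\delta)$. For $j\ge1$, *scale* $j$ consists of the $N_j$ ranks $q$ with $h2^{-j}\le p_q<h2^{1-j}$. Define
$$b_j=\sum_{q\text{ in scale }j}(p_q/h)^2,\qquad b=\sum_jb_j,\qquad D=\frac{b}{\max_jb_j}.$$
Thus $b$ is a normalized residual second moment, like the one that determines the width of COUNT SKETCH. The quantity $\log D$ is the min-entropy of its distribution over the scales.

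Our main result is that this entropy costs space. Suppose that $b\ge1$, that $U\ge2m^2/\delta$, and that no $C_0\log(bkLD)$ consecutive scales carry more than $b/10$, where $C_0$ is an absolute constant. Then every algorithm for the profile uses
$$\Omega(bL\log D/P)$$
bits. We also prove that for every profile, with $U\ge200m^2$, the space is
$$\Omega\Big(\frac1P\sum_{q>k}\min\{p_q/h,\ L(p_q/h)^2\}\Big).$$

At Zipf parameter $1/2$, with $k$ and $L$ at most a small power of $m$, we have $b=\Theta(k\log m)$ and $D=\Theta(\log m)$. So the extra logarithm in [8] is necessary. Moreover, a sketch with $O(b)$ columns and $O(L)$ rows cannot be reduced to a constant number of bits per cell, even with a constant number of passes. We prove lower bounds only and do not give matching algorithms.

Section 2 discusses earlier work. Section 3 constructs the hard streams and Section 4 analyzes them. Sections 4.1 and 4.2 apply the results to Zipfian distributions and to $\ell_2$ heavy hitters. Section 5 concludes.

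## 2. Background

An object is an $\varepsilon$-heavy hitter if its frequency is at least $\varepsilon(\sum_qn_q^2)^{1/2}$. COUNT SKETCH finds all of them in $O(\varepsilon^{-2}\log U)$ words, which is optimal when deletions are allowed [10]. Without deletions, CountSieve [7] and then BPTree [6] use less, the latter $O(\varepsilon^{-2}\log(1/\varepsilon))$ words.

For $\varepsilon$ not too small, $O(\varepsilon^{-2})$ words suffice in random order [4]. Velusamy and Yu [17] obtain this bound when only the heavy hitters are randomly placed, given the second moment and a random oracle. Aamand, Indyk and Vakilian [1] analyze the error of particular sketches on Zipfian inputs.

The closest lower bounds are those of Kamath, Price and Woodruff [11], who build on [2]. They prove that heavy hitters require $\Omega(\min\{\sqrt U/\varepsilon,\varepsilon^{-2}\log(1/\delta)\}/P)$ bits. For Zipfian streams with parameter $z$ they obtain $\Omega(\min\{m^{1-z},m^{1-2z}\log(1/\delta)\})$ bits in a constant number of passes, without enlarging the universe. Their hard instance uses one scale of the tail, whereas ours use many scales at once.

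Several of our tools have precedents.

- Adding information costs over time scales is the method of Braverman and Zamir [5] for estimating the second moment. It is extended to small $\delta$ in [16].
- The multi-pass accounting in Theorem 2 is related to [3].
- A factor $\log k$ for solving $k$ instances simultaneously appears in [13].
- Lemma 3 is a sequential form of an inequality of Jayram [9].
- The random threshold in Lemma 7 is the pinning idea of [14,15].

## 3. The hard streams

### 3.1. Intuition

An item of frequency $xh$ can imitate a frequent item for a fraction $x$ of the stream. To miss no frequent item, an algorithm should look at each object about $L$ times. It therefore notices the imitator with probability about $Lx$ and remembers something about it for time $x$. The average cost is $Lx^2$, and the sum over all items is $bL$.

The extra factor comes from what is remembered. Suppose the algorithm keeps a $t$-bit fingerprint, as in [17]. Then a fraction $2^{-t}$ of the innocent objects match a fingerprint and must be looked at again. Looks that come after very different delays are different looks. With $D$ scales, each original look therefore causes about $D2^{-t}$ more. The space becomes about $bL(t+D2^{-t})$, which is $\Omega(bL\log D)$ for every $t$.

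An arbitrary algorithm need not look at individual objects or keep fingerprints. In the proof, looks are replaced by *alarms*, which are defined through likelihood ratios.

### 3.2. Our construction

Let $Q=bkLD$ and $\Delta=\lceil C_0\log_2Q\rceil$. Assume that $b\ge1$, that $U\ge2m^2/\delta$, and that
$$\text{no }\Delta\text{ consecutive scales carry more than }b/10.\tag{1}$$

Call a scale $j$ *usable* if $j\ge\Delta$ and $b_j\ge b/(100j^2)$. The other scales carry at most $0.12b$. We select scales as follows.

1. Let $j_0$ be the first usable scale.
2. The *levels* are the usable scales in $[j_0+\Delta,j_1]$, where $j_1$ is least such that they carry at least $b/10$.
3. Let $s\ge j_1+\Delta$ be least with $b_s\ge b/(100(s-j_1)^2)$.
4. The *grains* are the usable scales above $s$.

By (1) these choices exist, and the grains carry at least $b/3$.

Time is the interval $[0,1)$. A dyadic interval of length $2^{-j}$ is a *segment* if $j=j_0$, a *unit* if $j$ is a level, a *step* if $j=s$, and a *tick* if $j$ is a grain. The first half of a unit is its *window* and the second half is its *gap*.

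The stream starts with $m$ fixed objects of frequencies $p_1,\dots,p_m$. The other objects are called *labels*. A *symbol* is a label together with a grain. A random symbol has a uniform label, and has grain $g$ with probability proportional to $b_g$.

Let $W$ be the power of two in $[16h,32h)$. If a symbol of grain $g$ is *present* in a tick of length $2^{-g}$, we insert $W2^{-g}$ copies of its label at the start of that tick. This number is an integer. Being present for several reasons is the same as being present for one, and simultaneous insertions are made in a fixed order.

A *visitor* is a random symbol together with a level $j$ chosen with probability proportional to $b_j$. It *visits* a segment by being present throughout all level-$j$ windows in the first half of that segment.

A *sample of mean* $\mu$ consists of a Poisson$(\mu)$ number of independent random elements. Each segment, unit, step and tick of length $2^{-j}$ receives an independent sample of mean
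$$\mu_j=N_j2^{-j-1}=\Theta(b_j2^j).$$

- The sample of a segment consists of visitors, who visit it.
- The sample of a unit consists of symbols, present throughout its window.
- The sample of a step consists of symbols, called *masks*, present throughout the step.
- The sample of a tick consists of symbols of that grain, present in the tick.

Finally we *plant* $R$ or $R-1$ independent visitors. Each visits each segment independently with probability $1/2$.

**Lemma 1.** *With probability at least $1-\delta$, the stream fits the profile and all planted labels are among its $k$ most frequent objects.*

**Proof.** Every usable scale has $N_j\ge2^j\ge Q^{C_0}$. By Chernoff bounds, except with probability $\delta/2$, the samples of each scale $j$ contain at most $N_j$ elements in total, and each planted visitor visits more than a quarter of the segments. There are then at most $m$ sampled or planted elements. Their labels are distinct except with probability $\delta/2$.

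A planted label now has frequency in $(h,8h]$. An element sampled at scale $j$ has frequency at most $32h2^{-j}<h$. So at most $2R-1\le k$ objects have frequency above $h$.

Match the planted labels to distinct ranks at most $R$, and the sampled elements to distinct ranks of their scales. A label matched to $q$ has frequency at most $32p_q$. Hence at most $2(q-1)$ objects have frequency above $32p_q$, and the stream fits. □

## 4. Analysis

Let $B\ge1$ be $P$ times the space of the algorithm. We want to show $B=\Omega(bL\log D)$, so we may assume $B\le Q$. Set
$$\rho=\max\{\rho_0,\lfloor(\log_2D)/20\rfloor\},\qquad\Lambda=2^\rho,\qquad\zeta=\Lambda^{-7},$$
where $\rho_0$ is a large constant. The constant $C_0$ is chosen last. The symbols $\lesssim$ and $\asymp$ hide absolute constants that do not depend on $C_0$. Information is measured in nats.

Let $\psi(r)=r\ln r-r+1$. Let $\phi(t)=t^2$ for $|t|\le1$ and $\phi(t)=2|t|-1$ otherwise. Both functions are convex, and
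$$\phi(r-1)\asymp(\sqrt r-1)^2\le\psi(r).$$
Write $H^2(\mathsf P,\mathsf Q)=\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2^2$. We use three standard inequalities:
$$\mathsf P(E)\le2\mathsf Q(E)+2H^2(\mathsf P,\mathsf Q),\tag{2}$$
$$\phi\Big(\sum t_i\Big)\le\sum\phi(t_i)/\lambda_i\quad\text{if }\lambda_i>0,\ \sum\lambda_i\le1,\tag{3}$$
$$\mathbf E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathbf E_{\mathsf Q}e^f.\tag{4}$$
We also use Mecke's formula [12]: for a sample $Y$ of mean $\mu$ and an independent random element $a$,
$$\mathbf E\sum_{c\in Y}f(c,Y-c)=\mu\,\mathbf Ef(a,Y).$$

**Lemma 2.** *Let $X$ be a function of the set of elements in a sample $Y$ of mean $\mu\le m$, and of independent variables. Let $K$ be its law, and let $K\ell_a$ be its law when $a$ is added to $Y$. Then*
$$\mathbf E_a\psi(\ell_a(x))\le\frac2\mu\ln\frac1{K(x)}\ \text{ for every }x,\qquad\mathbf E\,\psi(\ell_a(X))\le\frac2\mu I(Y;X).$$

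**Proof.** The events $a\in Y$ are independent, with probabilities $\pi_a\ge\mu\Pr[a]/2$. Given $X=x$, their probabilities are $\pi_a\ell_a(x)$. Since the prior is a product, the divergence of the posterior from it is at least the sum of the marginal divergences, hence at least $\sum_a\pi_a\psi(\ell_a(x))$. This divergence is at most $\ln(1/K(x))$, and its mean is $I(Y;X)$. □

**Lemma 3.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence. Let $\gamma_i$ be the value of $H^2$ between their conditional laws for term $i$, given the past. Then $H^2(\mathsf P,\mathsf Q)\lesssim\mathbf E_{\mathsf Q}\min\{1,\sum_i\gamma_i\}$.*

**Proof.** Call the expectation $G$, and let $\mathcal L_i$ be the likelihood ratio after $i$ terms. Stop just after $\mathcal L_i$ exceeds 2, or just before $\sum\gamma_i$ would exceed 1.

For the stopped laws, term $i$ increases $H^2$ by $\mathbf E_{\mathsf Q}[\sqrt{\mathcal L_{i-1}}\gamma_i;\text{ not stopped}]$. Their $H^2$ is therefore at most $\sqrt2G$. Each kind of stop has $\mathsf Q$-probability $O(G)$, and so has $\mathsf P$-probability $O(G)$ by (2). Continuing after a stop increases $H^2$ by at most the sum of these probabilities. □

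### One segment

Fix the coins of the algorithm, using a separate tape for each pass and insertion time. Running all passes side by side, from arbitrary initial memories, gives a deterministic one-pass *machine* with $B$ bits.

Until Lemma 10 we fix a segment, its sample, the planted visitors, and the state of the machine at the start of the segment. Let $a$ be an independent random symbol, the *probe*, which is not added to the stream.

Let $M_i$ be the state after step $i$. Let $Z_i$ consist of $M_i$ and the samples of the units whose windows contain both steps $i$ and $i+1$. Then $(Z_i)$ is a Markov chain. We write $Z_u$ for its value at the end of a unit $u$.

Put $\nu=\mu_s/2$. Give each mask a uniform tag in $[0,2\nu]$ and each step a uniform threshold in $[0,\nu]$. Masks with tags below the threshold are *exposed*. The *context* $V_i$ consists of the exposed masks of step $i$ and the samples of the units whose windows contain step $i$.

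Let $K(\cdot|V)$ be the law of $M_i$ given $M_{i-1}$, the threshold and the context $V$. The unexposed masks form a sample of mean at least $\nu$, so Lemma 2 applies to $K$. Define
$$\ell_i=\frac{K(M_i|V_i\cup a)}{K(M_i|V_i)},\qquad y_i=|\sqrt{\ell_i}-1|,$$
$$\gamma_i=H^2\big(K(\cdot|V_i\cup a),K(\cdot|V_i)\big),\qquad\omega_i=y_i^2+\gamma_i.$$
The conditional means of $\ell_i$ and $y_i^2$ are $1$ and $\gamma_i$. Let $\mathcal L_u$ be the product of the $\ell_i$ over the window of $u$. It is the likelihood ratio, on states and contexts, for making the probe present in that window.

Order the samples by starting time, longer intervals first. Let $\mathcal P_u$ be the samples preceding that of $u$. Let $\mathcal N_u$ be the sample of $u$ together with the samples of all intervals inside its window. Define
$$I_u=I(\mathcal N_u;Z_u\mid\mathcal P_u),\qquad f_u(d)=\mathbf E\,\psi\big(\mathbf E[\mathcal L_u\mid a,\mathcal P_u,Z_{u+d-1}]\big).$$
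Here $d\ge1$, and $u+d-1$ ranges over $u$ and the later units of its level in the segment.

For a unit $u$ of level $j$, put $\mu_u=\mu_j$. Finally, write
$$\langle X_u\rangle=\sum_{\text{levels }j}\frac{b_j}b\sum_{u\text{ of level }j}\mathbf EX_u,\qquad\beta=2^{-j_0}\frac Bb.$$

**Lemma 4.** *Each of $\mathbf E\sum_i\omega_i$, $\langle I_u/\mu_u\rangle$ and $\langle\sum_df_u(d)\rangle$ is $O(\beta)$.*

**Proof.** For the first bound, condition on all samples except those of ticks. By convexity this can only increase the expected Hellinger distances.

For a tick $\tau$, let $J_\tau$ be the information between its sample and the pair of states at its ends. For any time $t$ inside $\tau$, data processing bounds $J_\tau$ by the information between that sample and the state at $t$, given the earlier samples. The chain rule gives $\sum_{\tau\ni t}J_\tau\le B$. Integrating over $t$ gives $\sum_\tau|\tau|J_\tau\le2^{-j_0}B$.

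Making a probe of grain $g$ present in a step adds it to the sample of each grain-$g$ tick of that step. So Lemmas 3 and 2 give
$$\mathbf E\sum_i\omega_i=2\,\mathbf E\sum_i\gamma_i\lesssim\sum_g\frac{b_g}b\sum_{|\tau|=2^{-g}}\frac{J_\tau}{\mu_g}\lesssim\beta.$$

For the other bounds, fix a step $i$ and apply the chain rule to $M_i$, conditioned on the samples recorded in $Z_i$. Those samples are independent of the samples of windows that have ended, and of intervals inside such windows. Units whose gaps contain $i$ have disjoint windows. Hence
$$\sum_{u:\ i\text{ in the gap of }u}I(\mathcal N_u;Z_i\mid\mathcal P_u)\le B,$$
$$\sum_{u:\text{ window ended by }i}I(\text{sample of }u;Z_i\mid\mathcal P_u)\le B.$$

Each summand is nonincreasing in $i$. The first is therefore at least $I_u$. When $i$ lies in the gap of $u+d-1$, the second is at least $\mu_uf_u(d)/2$, by Lemma 2. Average over $i$ and use $2^{-j}\mu_j\asymp b_j$. □

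For a set $J$ of steps let $\chi(J)=1-\exp(-\sum_{i\in J}\omega_i)$, where $\omega_i=0$ outside the segment. Let $\chi_u$ be the value of $\chi$ on the window of $u$, and $\chi_u^+$ its value on the next $\Lambda$ units of the same level. The following lemma is where $D$ enters.

**Lemma 5.** $\langle\chi_u\chi_u^+\rangle\lesssim\Lambda\beta/D$.

**Proof.** Let $G(\lambda)=\lambda^{-1}\sum_{t\in\mathbb Z}\chi((t,t+\lambda])$. Then $G(1)\le\sum\omega_i$, and
$$G(\lambda)-G(2\lambda)=\frac1{2\lambda}\sum_t\chi((t-\lambda,t])\,\chi((t,t+\lambda]).$$
For a level whose units have $v$ steps, take $\lambda=2\Lambda v$. Each of the $v/2$ steps $t$ in the gap of $u$ contributes at least $\chi_u\chi_u^+$ to the last sum.

Different levels use different powers of two, so telescoping gives $\sum_u\chi_u\chi_u^+\le8\Lambda\sum\omega_i$, where $u$ ranges over all levels. Now use $b_j/b\le1/D$ and Lemma 4. □

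### Alarms

Fix a unit $u$ and write $\mu=\mu_u$. Let $g(t)=\sin^2(\min\{\sqrt t,\pi/2\})$. This function is nondecreasing and 1-Lipschitz, and $g(t)\ge0.4t$ unless $g(t)=1$.

After step $i$ of the window, the probe *sounds an alarm* with probability $w_i=g(\omega_i/\zeta^2)$, using a fresh coin. We use the following notation:

- $\epsilon_i=g(\gamma_i/\zeta^2)$, so that $\epsilon_i\le w_i$;
- $A_i$ indicates that there has been no alarm through step $i$;
- $\mathcal L_i$ is the product of the ratios $\ell$ from the start of the window through step $i$;
- $\alpha=\alpha_u$ is the probability of an alarm in the window.

**Lemma 6.** *The conditional mean of $\ell_iw_i$ is at most $15\epsilon_i$. For every stopping time $\tau$ in the window,*
$$\mathbf E\,A_\tau(\mathcal L_\tau-1)^4+\mathbf E\sum_{i\le\tau}A_{i-1}\epsilon_i(\mathcal L_{i-1}-1)^4\lesssim\zeta^4\alpha.$$

**Proof.** Condition on the past, the threshold and the context, and drop the index $i$. Since $\ell\le2+2y^2$, we have $\mathbf E\ell w\le\min\{1,6\gamma/\zeta^2\}\le15\epsilon$.

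Suppose $\epsilon<1$, so that $\gamma\lesssim\zeta^2\epsilon$. Since $0\le w-\epsilon\le\min\{1,y^2/\zeta^2\}$ and $|\ell-1|\le2y+y^2$,
$$|\mathbf E(1-w)(\ell-1)|=|\mathbf E(w-\epsilon)(\ell-1)|\le3\gamma/\zeta\lesssim\zeta\epsilon.$$
Also $w<1$ implies $y<2\zeta$. Hence $\mathbf E(1-w)|\ell-1|^r\lesssim\zeta^r\epsilon$ for $r=2,3,4$.

Write $\mathcal L=\mathcal L_{i-1}$ and $Y=\mathcal L-1$. Expanding $(Y+\mathcal L(\ell-1))^4$ gives
$$\mathbf E(1-w)(\mathcal L\ell-1)^4\le(1-\epsilon)Y^4+O(\epsilon)\sum_{r=1}^4(\zeta\mathcal L)^r|Y|^{4-r}\le(1-\epsilon/2)Y^4+O(\zeta^4\epsilon).$$
The last step uses Young's inequality, $\mathcal L\le1+|Y|$, and the smallness of $\zeta$. The final bound is trivial if $\epsilon=1$. Sum it over the steps and use $\mathbf E\sum A_{i-1}\epsilon_i\le\alpha$. □

We next show that two random symbols hardly interact within a step. Fix the previous state and the samples of the units, and let $a,a'$ be independent random symbols.

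For $e,e'\in\{0,1\}$, let $K_{ee'}$ be the law of the next state when $a$ is added to the context if $e=1$ and $a'$ is added if $e'=1$. Let $w^{e'}$ be the alarm probability of $a$, computed with $a'$ added to the context if $e'=1$. Define $v^e$ symmetrically for $a'$. For two probabilities, $H^2$ refers to the corresponding Bernoulli laws.

**Lemma 7.** *For all $e,e'$, averaging over $a$, $a'$, the threshold and the exposed masks,*
$$\mathbf E\sum_xK_{ee'}(x)\big[w^{e'}v^e+H^2(v^e,v^0)\big]\lesssim\frac{B^2}{\zeta^4\nu^2}.$$

**Proof.** Put $\ell=K_{10}/K_{00}$, $\ell'=K_{01}/K_{00}$ and $\tilde\ell=K_{11}/K_{10}$. Primes on $y,\gamma,\omega$ refer to $a'$, and tildes refer to $a'$ with $a$ in the context.

Let the threshold $t$ increase from $0$ to $\nu$. Random symbols are exposed at rate one, and $K_{00}(x)$ and $K_{01}(x)$ are martingales in $t$. When $a$ is exposed they jump to $K_{10}(x)$ and $K_{11}(x)$. For $G(t)=\mathbf E\sum_xK_{00}\psi(K_{01}/K_{00})$ the first-order terms therefore cancel, leaving
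$$G'(t)=\mathbf E\sum_xK_{10}\,\ell'\,\psi(\tilde\ell/\ell')\ge\mathbf E\sum_xK_{10}\big(\sqrt{\tilde\ell}-\sqrt{\ell'}\big)^2.$$
We have $G(0)\ge0$, and $G(\nu)\le2B/\nu$ by Lemma 2. So for a uniform threshold,
$$\mathbf E\sum_xK_{10}\big(\sqrt{\tilde\ell}-\sqrt{\ell'}\big)^2=\mathbf E\big\|\sqrt{K_{11}}-\sqrt{K_{00}\ell\ell'}\big\|^2\le2B/\nu^2.\tag{5}$$

Lemma 2 also gives $\mathbf E_a\omega(x)\lesssim(B+\ln(1/K_{00}(x)))/\nu$. There are at most $2^B$ states, so
$$\mathbf E\sum_xK_{00}\,\omega\omega'\lesssim B^2/\nu^2.\tag{6}$$
Now $(1+\ell)w^0\lesssim\omega/\zeta^2$, and likewise for $a'$. Thus (5) and (6) give the required bound for $\mathbf E\sum K_{ee'}w^0v^0$.

By the triangle inequality,
$$|\sqrt{\tilde\gamma}-\sqrt{\gamma'}|\le\big\|\sqrt{K_{11}}-\sqrt{K_{00}\ell\ell'}\big\|+\big\|\sqrt{K_{00}}\,yy'\big\|.$$
The mean square of the left side is therefore $O(B^2/\nu^2)$. We claim that
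$$(1+\tilde\ell)H^2(v^1,v^0)\lesssim\zeta^{-2}\Big[\big(\sqrt{\tilde\gamma}-\sqrt{\gamma'}\big)^2+\big(\sqrt{\tilde\ell}-\sqrt{\ell'}\big)^2\Big].$$
For $\tilde\ell\le9$ this holds because sine and cosine are Lipschitz. For $\tilde\ell>9$ we have $v^1=1$. The left side then vanishes unless $\ell'<4$, in which case the last square is at least $\tilde\ell/9$.

Summing against $K_{10}$ bounds the $H^2$ term of the lemma. The same bound holds for $H^2(w^{e'},w^0)$ by symmetry. Finally, (2) gives $w^{e'}v^e\lesssim w^0v^0+H^2(w^{e'},w^0)+H^2(v^e,v^0)$. □

We now run alarms for many symbols at once. The *candidates* are the points of the sample of $u$, called *real*, and the points of an independent sample of mean $\Lambda\mu$, called *decoys*. Decoys are not added to the stream. Each candidate sounds alarms as a probe would, with its own point omitted from the context.

List the candidates that sound in the window in order of first alarm, breaking ties randomly. The *history* of an entry consists of $\mathcal P_u$, its own time and symbol, and the times, symbols and types (real or decoy) of all earlier entries.

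Let $\mathsf P_1$ be this experiment with one extra real candidate $a$, and let $\mathsf P_0$ be the experiment with one extra decoy $a$. The extra decoy behaves exactly as the probe does. For a set $\mathcal S$ of histories, $\mathsf P_e(\mathcal S)$ denotes the probability that the extra candidate is listed with a history in $\mathcal S$.

Let $T$ be the number of steps in the window, and put
$$\Gamma=\max\Big\{1,\frac{\Lambda\mu TB}{\nu\zeta^2}\Big\},\qquad\xi=\xi_u=\frac{\Gamma^2}{\mu\sqrt T}.$$
By Lemma 2, $\mathbf E_a\gamma_i\le2B/\nu$ for every state and context. In particular $\mu\alpha\lesssim\Gamma$.

**Lemma 8.** *There is an absolute constant $C_1$ such that, for every $\mathcal S$,*
$$\mathsf P_1(\mathcal S)\le C_1\mathsf P_0(\mathcal S)+O(\zeta^4\alpha+\xi).$$

**Proof.** Let $\mathsf P_e'$ be the variant of $\mathsf P_e$ in which the other candidates omit the extra point from their contexts, and stay silent in the step where $a$ first sounds.

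In this variant, the history that $a$ would receive at step $i$ is fixed before that step. Up to then, $\mathsf P_1'$ has density $\mathcal L_{i-1}$ with respect to $\mathsf P_0'$. The conditional probability that $a$ sounds is at most $15\epsilon_i$ under $\mathsf P_1'$ and at least $\epsilon_i$ under $\mathsf P_0'$. Splitting according to whether $\mathcal L_{i-1}\le2$ and using Lemma 6,
$$\mathsf P_1'(\mathcal S)\le30\,\mathsf P_0'(\mathcal S)+O(\zeta^4\alpha).$$

It remains to compare $\mathsf P_e$ with $\mathsf P_e'$. Let $X=T^{1/4}$. Call a candidate *large* if it has not sounded and its product $\mathcal L_i$ exceeds $X$. For candidates other than $a$, compute this product without the extra point.

End both experiments after the step in which $a$ first sounds. Once $a$ or a real candidate has been large, silence all candidates except $a$. Call the run *spoiled* if $a$ sounds after that. Silencing changes the history of $a$ only in spoiled runs. By (2), it suffices to bound by $O(\xi)$ both $\mathsf P_e'(\text{spoiled})$ and the value of $H^2$ between the two silenced experiments.

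*Spoiled runs.* Apply Lemma 6 at the first time a given candidate is large. Whether it is real or a decoy, this happens with probability $O(\alpha/X^3)$. By Mecke's formula, in the experiment without $a$, some real candidate becomes large with probability $O(\Gamma/X^3)$. That event is independent of $a$.

While $a$ is not large, passing from $\mathsf P_e'$ to $\mathsf P_0'$ costs a factor of at most $X$. Therefore
$$\mathsf P_e'(\text{spoiled})\lesssim\frac\alpha{X^3}+X\cdot\frac\Gamma{X^3}\cdot\frac{TB}{\nu\zeta^2}\lesssim\xi.$$

*Hellinger distance.* Apply Lemma 3, taking expectations under $\mathsf P_e'$. In one step, the two experiments differ only in the coins of the other candidates $a'$ that have not yet sounded. These coins are conditionally independent. By subadditivity of $H^2$, each $a'$ contributes at most twice the sum over $x$ in Lemma 7, with $e'$ its type.

Only steps before silencing contribute. For such a step, first remove $a$ from the preceding steps, at the cost of a factor $X$. Next apply Mecke's formula to $a'$. If $a'$ is real, remove it from the preceding steps too, at the cost of another factor $X$. Now $a$ and $a'$ are independent of the previous state and the remaining samples, so Lemma 7 applies. In total,
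$$H^2\lesssim T\cdot X^2\Lambda\mu\cdot\frac{B^2}{\zeta^4\nu^2}\le\frac{X^2\Gamma^2}{\mu T}=\xi.\qquad\square$$

The next lemma is the fingerprint trade-off of Section 3.1.

**Lemma 9.** *For every function $F=F(a,Z_u)$ with values in $[0,1]$,*
$$\mathbf E\,|\mathcal L_u-1|F\lesssim\frac{I_u}{\rho\mu}+\Lambda\,\mathbf E[F;\text{alarm}]+\Lambda^{-4}\mathbf EF+\Lambda^{12}\zeta^4\alpha+\xi.$$

**Proof.** On runs without an alarm, use $|t|\le\Lambda^{-4}+\Lambda^{12}t^4$ and Lemma 6. Runs with an alarm contribute at most $\mathbf E[F;\text{alarm}]+\mathbf E[\mathcal L_uF;\text{alarm}]$. By Mecke's formula, $\mu$ times the last term is the expected sum of $F$ over the real entries of the list. We bound that sum.

Let $\pi$ be the conditional probability that an entry is real, given its history. Let $\mathcal S$ be the set of histories with $\pi>2C_1/\Lambda$. The expected numbers of real entries and of decoys with history in $\mathcal S$ are $\mu\mathsf P_1(\mathcal S)$ and $\Lambda\mu\mathsf P_0(\mathcal S)$. The definition of $\mathcal S$ therefore gives $\mathsf P_0(\mathcal S)\le\mathsf P_1(\mathcal S)/(2C_1)$. By Lemma 8, these real entries contribute $O(\mu(\zeta^4\alpha+\xi))$.

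Consider an entry with history outside $\mathcal S$, and let $Y$ indicate that it is real. Given the history, apply (4) to the joint law of $(Y,Z_u)$ and the product of its marginals, with $f=YF\ln\Lambda$. Since $\Lambda^F-1\le\Lambda F$, we obtain
$$\ln\Lambda\cdot\mathbf E\,YF\le I(Y;Z_u)+2C_1\mathbf EF,$$
with all terms conditioned on the history.

Sum over the entries. By the chain rule, the information terms total at most $I(\text{list};Z_u\mid\mathcal P_u)$. This is at most $I_u$, since the list is generated from $\mathcal P_u$, $\mathcal N_u$ and independent randomness.

So the expected sum $x$ of $F$ over real entries outside $\mathcal S$ satisfies
$$x\ln\Lambda\le I_u+2C_1\big(x+\Lambda\mu\,\mathbf E[F;\text{alarm}]\big).$$
The lemma follows once $\rho_0$ is large enough that $\ln\Lambda\ge4C_1$. □

We now stop conditioning on the sample of the segment.

**Lemma 10.** *Fix any state at the start of a segment. Let $r$ be the likelihood ratio of the state at its end when one more random visitor visits it. Then $\mathbf E\,\phi(r-1)\lesssim\beta/\rho$.*

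**Proof.** By convexity we may condition on the sample of the segment again. The visitor has level $j$ with probability at most $10b_j/b$.

Choose $t$ uniformly from $\{1,\dots,\rho\}$. Group the units of level $j$ into blocks of $2^t$ consecutive units, with a uniform offset. The first block may be shorter. Every block that meets the first half of the segment ends inside the segment.

By Lemma 3, it suffices to bound the sum over these blocks of
$$\mathbf E\,\phi\Big(\mathbf E\Big[\prod_u\mathcal L_u-1\ \Big|\ a,Z_{\rm start},Z_{\rm end}\Big]\Big),$$
where $u$ ranges over the visited units of the block. Let $\mathcal L_u^+$ be the product over the visited units after $u$ in its block. Then
$$\prod_u\mathcal L_u-1=\sum_u(\mathcal L_u-1)+\sum_u(\mathcal L_u-1)(\mathcal L_u^+-1).$$
Split the second sum according to whether $|\mathcal L_u^+-1|\le\Lambda^{-2}$. By (3), the three resulting parts may be bounded separately. In the last two we drop the conditional expectation, by Jensen's inequality.

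*The first sum.* If $u$ is the $d$th unit from the end of its block, give it weight $1/(2\sqrt{d2^t})$ in (3). Its contribution is $O(\sqrt{d2^t}f_u(d))$. Since $d$ is uniform in $\{1,\dots,2^t\}$, the average contribution is at most a constant times
$$\frac1\rho\sum_{t\le\rho}\sum_{d\le2^t}\sqrt{d/2^t}\,f_u(d)\lesssim\frac1\rho\sum_df_u(d).$$
By Lemma 4 the total is $O(\beta/\rho)$.

*Terms with $|\mathcal L_u^+-1|\le\Lambda^{-2}$.* By (3) and Lemmas 3 and 4, these contribute
$$O\big(\Lambda\cdot\Lambda^{-2}\langle\phi(\mathcal L_u-1)\rangle\big)=O(\beta/\Lambda).$$

*The remaining terms.* Put $F_u=\min\{1,\Lambda^2\mathbf E[\chi_u^+\mid a,Z_u]\}$. Given the run through $u$, the mean of $|\mathcal L_u^+-1|$ is at most 2. Also $|v|\le\Lambda^2\phi(v)$ whenever $|v|>\Lambda^{-2}$. Using Lemma 3 and $\phi(v)\le2|v|$, these terms therefore contribute $O(\langle|\mathcal L_u-1|F_u\rangle)$.

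We apply Lemma 9. Lemmas 4 and 5 and the Markov property give
$$\langle F_u\rangle\lesssim\Lambda^3\beta,\qquad\langle\alpha_u\rangle\lesssim\zeta^{-2}\beta,\qquad\langle F_u\mathbf 1_{\rm alarm}\rangle\lesssim\Lambda^2\zeta^{-2}\langle\chi_u\chi_u^+\rangle\lesssim\Lambda^{17}\beta/D.$$
At level $j$ we have $T=2^{s-j-1}$ and $\mu T/\nu\lesssim b_j/b_s\lesssim(s-j_1)^2$. Hence $\Gamma\lesssim Q^2(s-j_1)^2$. As $s-j_1\ge\Delta$,
$$\langle\xi_u\rangle\lesssim\frac{2^{-j_0}}b\,Q^4(s-j_1)^4\,2^{-(s-j_1)/2}\le\beta/\Lambda.$$
The total is therefore $O(\beta)\,(1/\rho+\Lambda^{18}/D+1/\Lambda)$. This is $O(\beta/\rho)$, because $\Lambda^{20}\lesssim D$. □

### All segments and all passes

Combining the segments gives the main result.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If $b\ge1$, $U\ge2m^2/\delta$ and (1) holds, then every $P$-pass algorithm for the profile uses*
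$$\Omega\Big(\frac{b\,\log(k/\delta)\,\log D}P\Big)$$
*bits.*

**Proof.** Draw $R$ visitors. In the *planted* experiment all of them are planted. In the *null* experiment the last one is omitted. Let $E$ be the event that the output contains the first $R-1$ labels but not the last.

In the null experiment the last label is independent of the output, so $\Pr[E]\ge1-3\delta$ by Lemma 1. In the planted experiment, the $R$ events that exactly one specified visitor is missed are disjoint and equally likely, so $\Pr[E]\le2\delta/R$.

Condition on the coins, on the first $R-1$ visitors and their visits, and on the symbol and level of the last visitor. The *transcript* consists of the memories at all segment boundaries in all passes. It determines $E$. Hence, on average,
$$\mathrm{KL}(\text{null transcript}\,\|\,\text{planted transcript})\gtrsim L.\tag{7}$$

Start the machine with uniform guesses for the initial memories of passes $2,\dots,P$, and call the resulting law *free*. For each stream, exactly one guess is consistent with the final memories. So the true law of the transcript is the free law conditioned on consistency. Consistency is determined by the transcript, and its probability is the same for all streams and at least $2^{-B}$.

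Consequently, true and free likelihood ratios agree on consistent transcripts. The ratio of planted to null is $\prod_\sigma(1+r_\sigma)/2$, where $r_\sigma$ is the ratio of Lemma 10 for segment $\sigma$. Each $r_\sigma$ has mean 1 under the true null law, since it is the likelihood ratio for a visit to $\sigma$ alone.

Let $f_\sigma$ be the average of $\phi(r_\sigma-1)$ over the last visitor. For $v\ge-1$ we have $v/2-\ln(1+v/2)\le\phi(v)$. Thus (7) gives
$$L\lesssim\mathbf E_{\rm true}\sum_\sigma f_\sigma.\tag{8}$$

Let $\kappa_\sigma$ be the free probability of the state at the end of $\sigma$, given the state at its start. Lemma 2, applied to the sample of $\sigma$, gives $f_\sigma\le C\ln(1/\kappa_\sigma)/\mu_{j_0}$ for a constant $C$. Put $V=2B+j_0$ and $\eta=CV/\mu_{j_0}$.

Terms with $\kappa_\sigma<e^{-V}$ contribute at most $2^B\cdot2^{j_0}\cdot2^Be^{-V}\eta\le\eta$ to the right side of (8). Let $f_\sigma'\le\eta$ be what remains of $f_\sigma$ when those terms are removed. Lemma 10 holds for every starting state, so
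$$\ln\mathbf E_{\rm free}\exp\Big(\sum_\sigma f_\sigma'/\eta\Big)\lesssim\frac{2^{j_0}\beta}{\rho\eta}=\frac B{b\rho\eta}.$$
The divergence of the true law from the free law is at most $B$. By (4) and (8),
$$L\lesssim\frac B{b\rho}+(B+1)\eta.$$
Finally, $B\le Q$, $\mu_{j_0}\gtrsim2^{j_0}/j_0^2$ and $j_0\ge C_0\log_2Q$. So the last term is smaller than any prescribed constant once $C_0$ is large. Hence $B\gtrsim bL\rho$. □

Without the factor $\log D$, no condition on the profile is needed.

**Theorem 2.** *For every profile and $U\ge200m^2$, every $P$-pass algorithm for the profile uses $\Omega(\Psi/P)$ bits, where*
$$\Psi=\sum_{q>k}\Psi_q,\qquad\Psi_q=\min\{p_q/h,\ L(p_q/h)^2\}.$$

**Proof.** Start with the $m$ fixed objects as before. Reserve $m$ disjoint pools of $100m$ labels each.

Suppose first that $\Psi<4k$. Insert $2h$ copies of a uniform label from each of $R$ pools. A fixed output contains all these labels with probability at most $100^{-R}$, so $\Omega(k)$ bits are needed. From now on assume $\Psi\ge4k$.

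Give each rank $k<q\le m$ a *twin*, a uniform label from its own pool. Divide time into $t_q=\lceil16h/p_q\rceil$ equal intervals. At the start of each, the twin may emit $p_q$ copies of itself.

- An *ordinary* twin picks a uniform interval $\tau_q$, and emits there if a fair bit $X_q$ is 1.
- A *planted* twin emits in each interval independently with probability $1/2$.

A planted twin is *good* if its frequency exceeds $h$. This fails with probability at most $e^{-t_q/3}$.

Pick $q_1,\dots,q_R$ independently, with probabilities $\Psi_q/\Psi$, and plant their twins. As in Lemma 1, the stream always fits and the good twins are among the top $k$.

Condition on the coins, the labels, and the first $R-1$ picks with their emissions. Call $q$ *new* if it is not among those picks. For now let all new twins be ordinary, and let $\tau$ be the vector of their intervals. Let $\Pi_q$ record the memories, in all passes, at the boundaries of the $t_q$ intervals.

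Order the bits $X_q$ by time. If $t$ lies inside $\tau_q$, then $\Pi_q$ is determined by the memories at times $0$ and $t$ in all passes, the bits before $X_q$, and the bits after time $t$. Those memories have $2B$ bits in total. Apply the chain rule to them, conditioned on $\tau$ and on the bits after time $t$. Integrating over $t$ gives
$$\sum_{q\text{ new}}I(X_q;\Pi_q\mid\tau)/t_q\le2B.$$

Now fix the intervals of the twins other than $q$. Let $\Pi^0$, $\Pi^i$ and $\Pi^*$ be the laws of $\Pi_q$ when twin $q$ is silent, emits only in interval $i$, and is planted, respectively. The inputs in different intervals are independent, so the probability of a transcript has one factor for each interval. Hence, on the support of $\Pi^0$,
$$\Pi^*/\Pi^0=\prod_i\tfrac12(1+\Pi^i/\Pi^0).$$
It follows that $\mathrm{KL}(\Pi^0\|\Pi^*)=\sum_i\mathrm{KL}(\Pi^0\|\frac12\Pi^0+\frac12\Pi^i)$. Its mean $d_q$ over the other intervals is at most $2t_qI(X_q;\Pi_q\mid\tau)$. Therefore
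$$\sum_{q\text{ new}}d_q/t_q^2\le4B.\tag{9}$$

Let $E$ be the event that the output contains all good twins among the first $R-1$ picks, but not twin $q_R$. We have three estimates.

- The pick $q_R$ is new with probability at least $3/4$.
- If its twin is silent, the probability that $q_R$ is new and $E$ fails is at most $\delta+1/100$.
- If its twin is planted, the probability that $q_R$ is new, the twin is good and $E$ holds is at most $\delta/R$, by the symmetry used in Theorem 1.

By Markov's inequality, with probability at least $1/2$ over the conditioning and $q=q_R$, the rank $q$ is new and
$$\Pi^0(E)\ge\tfrac12,\qquad\Pi^*(E)\le10\delta/R+e^{-t_q/3}\le\tfrac18.$$
Here both probabilities are averaged over the other intervals. For such $q$ we have $d_q\gtrsim\min\{L,t_q\}$, and so $d_q/t_q^2\gtrsim\Psi_q$. Taking expectations in (9) gives $\Psi\lesssim B$. □

### 4.1. Analysis for Zipfian distributions

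Let $p_q=\lceil c/q^z\rceil$ for $q\le m$, where $z$ is fixed, $c\ge m^z$ and $k\le m/2$. Then $p_q/h\asymp(k/q)^z$. A stream that fits this profile is Zipfian up to constant factors and has between $m$ and $2m$ distinct objects.

*Case 1: $z<1/2$.* The ranks above $m/2$ give $\Psi\gtrsim\min\{k^zm^{1-z},\,Lk^{2z}m^{1-2z}\}$.

*Case 2: $z=1/2$.* Every scale has $b_j=O(k)$, and all but $O(1)$ of the nonempty scales have $b_j=\Omega(k)$. For $k\le\sqrt m$ this gives $b\asymp k\log m$ and $D\asymp\log m$. Condition (1) holds as soon as $\log Q$ is at most a sufficiently small multiple of $\log m$.

*Case 3: $1/2<z<1$.* Let $q^*=\min\{m,\lfloor kL^{1/z}\rfloor\}$. The ranks in $(q^*/2,q^*]$ give $\Psi\gtrsim\min\{k^zm^{1-z},\,kL^{1/z-1}\}$.

Theorem 1 and Case 2 yield the following.

**Corollary 1.** *There is an absolute constant $c_1>0$ such that the following holds for large $m$. If $k,L\le m^{c_1}$ and $U\ge2m^2/\delta$, every $P$-pass algorithm for the Zipfian profile with parameter $1/2$ uses*
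$$\Omega\big(k\log m\,\log(k/\delta)\,\log\log m\,/\,P\big)$$
*bits.*

Table 1 collects the bounds. In the last row, the dependence on $\log(1/\delta)$ survives as $m$ grows, whereas the bound of [11] tends to zero.

**Table 1.** Space for a constant number of passes, where $n$ is the stream length. The last column assumes the hypotheses of Theorem 2 or Corollary 1.

| Zipf parameter | COUNT SKETCH [8], words | Lower bound of [11], bits | Our lower bound, bits |
|---|---|---|---|
| $z<\frac12$ | $m^{1-2z}k^{2z}\log\frac n\delta$ | $\min\{m^{1-z},m^{1-2z}\log\frac1\delta\}$ | $\min\{k^zm^{1-z},m^{1-2z}k^{2z}\log\frac k\delta\}$ |
| $z=\frac12$ | $k\log m\log\frac n\delta$ | $\min\{\sqrt m,\log\frac1\delta\}$ | $k\log m\log\frac k\delta\log\log m$ |
| $\frac12<z<1$ | $k\log\frac n\delta$ | $\min\{m^{1-z},m^{1-2z}\log\frac1\delta\}$ | $\min\{k^zm^{1-z},k(\log\frac k\delta)^{1/z-1}\}$ |

### 4.2. Heavy hitters in several passes

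The profile with $z=1/2$ also improves the worst-case multi-pass bound of [11].

**Corollary 2.** *There is an absolute constant $c_2>0$ such that the following holds for large $U$. Let $U^{-c_2}\le\varepsilon\le1/\log U$ and $1/U\le\delta\le1/100$. Suppose that on every insertion-only stream of length at most $U$, a $P$-pass algorithm outputs $O(\varepsilon^{-2})$ objects, which include all $\varepsilon$-heavy hitters with probability at least $1-\delta$. Then it uses*
$$\Omega\Big(\frac{\varepsilon^{-2}\log(1/(\varepsilon\delta))\,\log\log U}P\Big)$$
*bits.*

**Proof.** Take $m=\lfloor(U/2)^{1/3}\rfloor$, $z=1/2$ and $c=\sqrt m$. Replace $\delta$ by $\max\{\delta,1/m\}$, which changes the bound by a constant factor.

A fitting stream has length $O(m)$ and second moment $O(m\log m)$, and $n_k^2\ge m/k$. So its top $k$ objects are $\varepsilon$-heavy for some $k\asymp\varepsilon^{-2}/\log m$. This $k$ is $\Omega(1/\varepsilon)$. Apply Corollary 1. □

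In particular, when $\varepsilon$ is a small inverse power of $U$, no constant number of passes brings the space down to $O(\varepsilon^{-2})$ words.

## 5. Conclusions

The residual second moment in the analysis of COUNT SKETCH reflects the problem itself. For every profile, each sufficiently rare item contributes its squared relative frequency to the space. Under condition (1) there is a further cost, the min-entropy of that second moment across scales, and $P$ passes reduce our bounds by only a factor of $P$.

Two questions are not settled here. The first is tightness. At $z=1/2$, for one pass, constant $\delta$, and $n$ and $U$ polynomial in $m$, Corollary 1 is within a factor $O(\log m)$ of the space of BPTree. The second is whether condition (1) can be dropped, and min-entropy replaced by Shannon entropy, for the sufficiently rare items of every profile.
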